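# Sharp Contact-Velocity Limits for Single-Axis Docking with Imperfect Sensors When Thrust Dominates the Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which contact-velocity tolerances can be guaranteed when a spacecraft docks using bounded thrust and imperfect measurements. The closing axis is a double integrator with bounded disturbances and known initial state. The sensor is any linear time-invariant sensor whose errors lie in a convex, symmetric, delay-invariant set. It enters the analysis only through one planar convex set, from which a scalar margin is computed. If the margin is positive and the largest allowed contact speed exceeds the uncertainty in closing speed, then an explicit barrier controller docks in finite time. If the margin is negative and the disturbances meet an explicit smallness condition, then no deterministic causal controller guarantees docking from far away. For a range sensor with noise bound $N$ and latency $\theta$, a matched disturbance bounded by $W$, and thrust at least $5W$, the feasibility threshold is found for every minimum contact speed. In this setting, the infimum of the landing speeds that can be guaranteed is $2\sqrt{2NW}+2W\theta$, and the contact velocity can be guaranteed more precisely than any causal estimator can know the velocity during the approach.

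## I. Introduction

A docking mechanism latches only if the *chaser* meets the *target* at a speed inside a prescribed interval $[\gamma_1,\gamma_2]$. A designer therefore needs to know whether given thrusters and sensors can meet that interval under every admissible disturbance. Breeden and Panagou [1] addressed this question with control barrier functions (CBFs) [2], [3]. Their sufficient conditions apply to nonlinear systems. They require a positive *feasibility margin*, and they require the input to satisfy a CBF condition with equality. Their controller uses the state, and navigation updates are represented only as an unmatched disturbance. This leaves open which tolerances are achievable with a real sensor, and which are beyond every controller.

Two lines of work treat safety under measurement error. The first tightens a CBF condition by a bound on the estimation error [4]–[6], or on the error in the particular functional that the CBF uses [7]. This gives sufficient conditions for invariance. The second works with the set of all states consistent with the data [8]. This is exact, but the resulting game has a set-valued state. Hafner and Del Vecchio [9] and Ghaemi and Del Vecchio [10] solved such games for obstacle avoidance in order-preserving systems by using extreme inputs, an idea that we borrow. Docking differs from avoidance because the chaser must reach the boundary, at a time it does not know, with its speed bounded on both sides. Recent docking designs such as [11], [12] certify particular controllers. We are not aware of an earlier sharp condition on the contact-velocity tolerance under output feedback.

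This paper gives such a condition for the closing axis, modelled as a disturbed double integrator with known initial state.

1. For any linear time-invariant sensor with a convex, symmetric, delay-invariant error set, we define a margin $c$ that reduces to the margin of [1] under perfect sensing. If $\gamma_1>0$, the disturbance condition (7) holds, and $\gamma_2$ exceeds the uncertainty in closing speed, then docking is feasible when $c>0$ and infeasible when $c<0$ (Corollary 1).
2. For noisy, delayed range measurements, with only a matched disturbance and thrust at least five times its bound, we remove the restrictions on $\gamma_1$ and $\gamma_2$ (Theorem 4). A second obstruction then appears, and it determines the softest possible landing.
3. In the same setting, the achievable interval can be narrower than the optimal velocity-estimation interval (see [13] for zero latency) by a factor $1+\sqrt2$. Over an explicit range of parameters, latency costs nothing (Corollary 2).

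Section II formulates the problem. Section III proves the results. Section IV evaluates them on the docking data of [1], and Section V concludes.

## II. Preliminaries

**Notations:** For $\lambda\in\mathbb R$, let $\lambda^{\pm}=\max\{\pm\lambda,0\}$. Signals are measurable, and differential relations hold almost everywhere. To *delay* a signal is to shift it to the right and pad it with zeros.

**Problem Formulation:** Consider
$$\dot h=v+w_x,\qquad \dot v=u+w_u,\qquad |u|\le U,\quad |w_u|\le W,\quad |w_x|\le X,\tag{1}$$
where $U>W>0$ and $X\ge0$. The initial state is known and $h(0)<0$. *Contact* occurs at the first time $t_f$ with $h(t_f)=0$. For the analysis, solutions of (1) are continued formally past contact. Given $\gamma_1\ge0$ and $\gamma_2>0$, write
$$r=-h,\qquad q=v+X,\qquad a=U-W,\qquad \Gamma=\gamma_1+2X .$$
Thus $r$ is the range, and $q-2X\le\dot h\le q$.

Split the motion as $h=p+d$ and $v=\dot p+e$. Here $\ddot p=u$ and $p$ carries the initial state, while $\dot d=e+w_x$, $\dot e=w_u$, and $d=e=0$ for $t\le0$. For a linear sensor, the known contribution of $p$ can be subtracted from the readings. What remains is
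$$y=\mathcal C(w_u,w_x)+n,\qquad n\in\mathcal N .\tag{2}$$
We assume that $\mathcal C$ is linear, causal, and commutes with delays. We assume that $\mathcal N$ is nonempty, convex, symmetric, and closed under delays. This covers any combination of continuous range, range-rate and acceleration measurements, with latencies, linear filters, and amplitude or rate bounds on the errors.

A *scenario* is an admissible triple $\omega=(w_u,w_x,n)$. A *controller* is any deterministic map from $y$ to $u$, with $|u|\le U$, such that $y$ on $[0,t]$ determines $u$ almost everywhere on $[0,t]$. No regularity or memory restriction is imposed.

**Definition 1 (Docking and Landing).** A controller *guarantees* $[\gamma_1,\gamma_2]$ if, in every scenario, $t_f<\infty$ and $q(t_f)\in[\Gamma,\gamma_2]$. We speak of *docking* if $\gamma_1>0$ and of *landing* if $\gamma_1=0$.

As in [1], the condition on $q$ says that $\dot h(t_f)\in[\gamma_1,\gamma_2]$ whatever value $w_x$ takes at contact.

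**Definition 2 (Feasibility).** The interval is *feasible* if, for each $v(0)$ and all sufficiently large $r(0)$, some controller guarantees it. It is *infeasible* if, for each $v(0)$ and all sufficiently large $r(0)$, no controller does.

**Background:** Define
$$\beta(r)=\sqrt{\gamma_2^2+2ar},\qquad \alpha(r)=\sqrt{\Gamma^2-2ar},\qquad B(r,q)=\sqrt{(q^+)^2+2ar},$$
where $\alpha$ is used only for $0\le r\le\Gamma^2/(2a)$. Let
$$\mathcal S=\{(r,q): r\ge0,\ q\le\beta(r),\ B(r,q)\ge\Gamma\}.$$
The constraint $q\le\beta(r)$ is the barrier $H_1\le0$ of [1] with potential $\Phi(\lambda)=-a\lambda$. The constraint $B\ge\Gamma$ is its counterpart for the minimum speed. A point of $\mathcal S$ with $r=0$ has $q\in[\Gamma,\gamma_2]$. For fixed $q$, the set $\mathcal S$ contains $(r,q)$ for all large $r$.

**Lemma 1.** *The following hold along (1) while $r\ge0$.*

*(a) If $u=-U$, then $(q^+)^2-2ar$ is nonincreasing. If $u=U$, then $B$ is nondecreasing.*

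*(b) For any input, $\frac{d}{dt}(q-\beta(r))\le2U$ when $q\le\beta(r)$, and $\dot B\ge-2U$ when $B>0$.*

*Proof.* The derivative of $(q^+)^2\mp2ar$ is $2q^+\dot v\pm2a\dot h$, and $\dot h\le q^+$. Part (a) follows because $\dot v\le-a$ when $u=-U$, and $\dot v\ge a$ when $u=U$. For (b), the first derivative is $\dot v+a\dot h/\beta\le U+W+a=2U$. The second is $(q^+\dot v-a\dot h)/B\ge-2Uq^+/B\ge-2U$. ∎

## III. Methods

Adapting the division used in [1], we first ensure that any contact is within tolerance (*robust safety*), and then that contact occurs (*robust proximity*). We then prove a converse and specialize to range sensing.

### 1) Robust Safety

Call a scenario *silent* on $[0,T]$ if $y=0$ there.

**Definition 3 (Ambiguity Set and Margin).** The *ambiguity set* is
$$D=\{\,2(d(T),e(T)) : T\ge0,\ \omega\text{ silent on }[0,T]\,\}.\tag{3}$$
The *velocity ambiguity* is $\bar\nu=\sup\{\nu:(\rho,\nu)\in D\}$, and the *margin* is
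$$c=\inf\big\{\beta(\rho^-)-\alpha(\rho^+)-\nu\ :\ (\rho,\nu)\in D,\ \rho\le\Gamma^2/(2a)\big\}.\tag{4}$$

Sets such as (3) are standard in optimal recovery [14]. The set $D$ is symmetric. It is also convex, since delays bring any two silent scenarios to a common $T$. If two scenarios give the same $y$ on $[0,t]$, then half their difference is silent, so their states $(h,v)$ at time $t$ differ by an element of $D$. Conversely, a silent $\omega$ cannot be distinguished from $-\omega$. Hence no causal estimator can always confine $v$ to an interval of a fixed width less than $\bar\nu$.

Since $0\in D$, we have $c\le\gamma_2-\Gamma$. Under perfect sensing, $D=\{0\}$ and $c=\gamma_2-\gamma_1-2X$, which is the feasibility margin of [1] for (1).

Fix $\epsilon>0$ and update times $t_k=k\epsilon/(2U)$. Let $\mathcal I_k$ be the set of states $(r,q)$ at time $t_k$ that arise from scenarios consistent with $y$ on $[0,t_k]$ **and that satisfy $r\ge0$**. Consistent states beyond the target are discarded. At $t_k$, we raise

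- a *fast alarm* if some $(r,q)\in\mathcal I_k$ has $q\ge\beta(r)-\epsilon$;
- a *slow alarm* if some $(r,q)\in\mathcal I_k$ has $B(r,q)<\Gamma+\epsilon$.

**Theorem 1.** *Suppose $\gamma_1>0$, $c>0$ and $\epsilon\le c\Gamma/(3\gamma_2)$. Then the two alarms are never raised together. Suppose also that on $(t_k,t_{k+1}]$ the controller applies $u=-U$ after a fast alarm, $u=U$ after a slow alarm, and any admissible input otherwise. Then every trajectory starting in $\mathcal S$ remains in $\mathcal S$ up to and including contact.*

*Proof.* Suppose $(r_1,q_1)$ raises the fast alarm and $(r_2,q_2)$ raises the slow alarm. Then $(\rho,\nu)=(r_2-r_1,q_1-q_2)\in D$. Since $r_1,r_2\ge0$, we have $\rho^-\le r_1$ and $\rho^+\le r_2$. With $\kappa=1+\epsilon/\Gamma$, it follows that $2a\rho^+<\kappa^2\Gamma^2$ and
$$\nu>\beta(\rho^-)-\epsilon-\kappa\,\alpha(\rho^+/\kappa^2).\tag{5}$$
If $\rho\le0$, then (4) and (5) give $c<2\epsilon$. If $\rho>0$, apply (4) to $(\rho,\nu)/\kappa^2\in D$ to obtain
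$$\gamma_2-c\ \ge\ \frac{\nu}{\kappa^2}+\alpha(\rho/\kappa^2)\ \ge\ \frac{\nu+\kappa\,\alpha(\rho/\kappa^2)}{\kappa^2}\ >\ \frac{\gamma_2-\epsilon}{\kappa^2}.$$
Since $1-\kappa^{-2}\le2\epsilon/\Gamma$, this gives $c<\epsilon+2\gamma_2\epsilon/\Gamma$. As $\gamma_2>\Gamma$, both cases yield $c<3\gamma_2\epsilon/\Gamma\le c$, a contradiction.

Now suppose that contact has not occurred by $t_k$ and that the true state is in $\mathcal S$. The true state belongs to $\mathcal I_k$. If the fast alarm is raised, Lemma 1(a) preserves $q\le\beta(r)$ during the next step. If not, then $q<\beta(r)-\epsilon$ at $t_k$, and by Lemma 1(b) this gap cannot close in time $\epsilon/(2U)$. The same two cases for the slow alarm preserve $B\ge\Gamma$. Induction on $k$ completes the proof. ∎

### 2) Robust Proximity

To force contact, we accelerate whenever this is permitted:
$$u(t)=\begin{cases}-U&\text{if the fast alarm is raised at }t_k,\\ \ \ U&\text{otherwise,}\end{cases}\qquad t\in(t_k,t_{k+1}].\tag{6}$$

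**Theorem 2.** *Suppose $\gamma_1>0$, $c>0$ and $\gamma_2>\bar\nu+2X$. Choose $\epsilon\le c\Gamma/(3\gamma_2)$ with $2\epsilon<\gamma_2-\bar\nu-2X$. Then (6) guarantees docking from every initial state in $\mathcal S$.*

*Proof.* The alarms are exclusive, so (6) obeys both, and Theorem 1 applies. Suppose contact never occurs. Then some step is a braking step, since otherwise $\dot v\ge a$ forever. At the start of each braking step, a consistent state has $q\ge\gamma_2-\epsilon$, so the true state has $q\ge\gamma_2-\epsilon-\bar\nu$. During that step $q$ falls by at most $\epsilon$, and during accelerating steps it increases. From the first braking step onward, therefore, $\dot h\ge\gamma_2-\bar\nu-2\epsilon-2X>0$. This forces contact, a contradiction. ∎

### 3) Necessity of the Margin

A converse must account for controllers that abort a slow approach and try again. The following condition ensures that the decisive ambiguity occurs where it is too late to abort:
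$$\frac{4W}{a}+\frac{4\sqrt2\,X}{\Gamma}\le1.\tag{7}$$
For $X=0$, it reads $U\ge5W$. Let $\rho_0=\Gamma^2/(4a)$, and note that $\alpha(\rho)>\sqrt{2a\rho}$ for $0\le\rho<\rho_0$.

**Lemma 2.** *Suppose $\gamma_1>0$ and (7) holds. If some $(\rho,\nu)\in D$ with $0\le\rho\le2\rho_0$ has $\nu+\alpha(\rho)>\gamma_2$, then some such point has $\rho\le\rho_0$.*

*Proof.* Suppose not. After scaling the given point slightly toward $0$, we find that $D$ meets the open set
$$O=\{(\rho,\nu):\rho_0<\rho<2\rho_0,\ \nu+\alpha(\rho)>\gamma_2\}.$$
For any $(\rho,\nu)\in D\cap O$, the point $(\rho_0,\nu\rho_0/\rho)$ is in $D$, so
$$\nu\rho_0/\rho+\alpha(\rho_0)\le\gamma_2<\nu+\alpha(\rho).$$
Concavity gives $\alpha(\rho_0)-\alpha(\rho)\ge a(\rho-\rho_0)/\alpha(\rho_0)$, where $\alpha(\rho_0)=\Gamma/\sqrt2$. Hence $\nu>a\rho/\alpha(\rho_0)>\sqrt2\,\Gamma/4$ on $D\cap O$.

Take a scenario, silent on $[0,T]$, whose path $(\rho(t),\nu(t))=2(d(t),e(t))$ ends in $O$. This path starts at $0$ and stays in $D$. While it is in $O$, condition (7) gives $\dot\rho\ge\nu-2X>0$ and
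$$\frac{d}{dt}\big(\nu+\alpha(\rho)\big)\le2W-\frac{a(\nu-2X)}{\alpha(\rho)}\le2W-\frac a2+\frac{2\sqrt2\,aX}{\Gamma}\le0 .$$
At the last time the path is outside $O$, it therefore has $\rho<2\rho_0$ and $\nu+\alpha(\rho)>\gamma_2$. It is then on the boundary of $O$, so $\rho=\rho_0$. This contradicts our supposition. ∎

**Theorem 3.** *Suppose $\gamma_1>0$ and (7) holds. If $c<0$, then $[\gamma_1,\gamma_2]$ is infeasible.*

*Proof.* By (4), the symmetry of $D$, and Lemma 2, there is $(\rho,\nu)\in D$ with $\rho\ge0$ such that either
$$\text{(F)}\quad \Gamma-\nu>\beta(\rho),\qquad\text{or}\qquad\text{(S)}\quad\rho\le\rho_0\ \text{ and }\ \nu+\alpha(\rho)>\gamma_2 .$$
Let $\omega$ be silent on $[0,T]$ with $2(d(T),e(T))=(\rho,\nu)$. Suppose a controller guarantees docking, and let $p$ be the motion it produces when $y\equiv0$.

*Step 1: placing the ambiguity at contact.* For $s\ge T$ and $|\lambda|\le1$, let $\omega_{s,\lambda}$ be $\lambda\omega$ delayed by $s-T$. This scenario is silent on $[0,s]$, so on that interval it produces $h(t)=p(t)+\lambda d(t-s+T)$. The function
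$$G(s)=\max_{0\le t\le s}\big[p(t)+|d(t-s+T)|\big]$$
is continuous. We have $G(T)<0$ whenever
$$r(0)>|v(0)|T+UT^2/2+\max_{[0,T]}|d|,$$
and this bound does not depend on the controller. The zero scenario docks, so $p$ reaches $0$. Hence $G(s)=0$ for some $s>T$. Fix this $s$.

The maximum defining $G(s)$ is attained only at $t=s$. Otherwise one of $\omega_{s,\pm1}$ would make contact at some $t_f<s$. Docking would give $v(t_f)-X\ge\gamma_1>0$, so $h$ would be positive just after $t_f$, contradicting $G(s)=0$.

Thus $p(s)=-\rho/2$, and no $\omega_{s,\lambda}$ makes contact before $s$. The scenario $\omega_{s,1}$ makes contact at $s$, with $q=V$ for some $V\in[\Gamma,\gamma_2]$. For $\mu\in[0,1]$, the state of $\omega_{s,1-2\mu}$ at time $s$ is
$$r=\mu\rho,\qquad q=V-\mu\nu.\tag{8}$$
If $\rho=0$, then $\mu=1$ gives a contact with $q>\gamma_2$ in case (F), or with $q<\Gamma$ in case (S). We may therefore assume $\rho>0$. By causality, we are free to redefine the disturbances after $s$. Set $w_x=X$ there, so that $\dot h=q$.

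*Step 2: case (F).* Take $\mu=1$, so that $q>\beta(r)$ at time $s$, and set $w_u=W$ afterward. Then $\dot q\ge-a$, so $q^2-2ar$ is nondecreasing while $q>0$. Hence $q>\gamma_2$ persists, and contact occurs too fast.

*Step 3: case (S).* The continuous function $V-\mu\nu-\alpha(\mu\rho)$ is nonnegative at $\mu=0$ and negative at $\mu=1$. Let $\mu_0<1$ be its largest zero. Since $\mu_0\rho<\rho_0$, choosing $\mu$ slightly above $\mu_0$ in (8) gives a state $(r_s,q_s)$ with
$$0<\sqrt{2ar_s}<q_s<\alpha(r_s).\tag{9}$$
For small $\delta>0$, set $w_u=0$ on $(s,s+\delta]$ and $w_u(t)=-(W/U)\,u(t-\delta)$ afterward. By causality, this defines a scenario one interval of length $\delta$ at a time. Let
$$\hat q(t)=q_s+\frac aU\int_s^tu .$$
Then $|\dot{\hat q}|\le a$ and $|q-\hat q|\le W\delta$. On $J=[s,s+q_s/a]$ we have $\hat q\ge0$ and $\int_J\hat q\ge q_s^2/(2a)>r_s$. For small $\delta$, contact therefore occurs in $J$. At contact,
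$$\hat q(t_f)^2\le q_s^2+2a\int_s^{t_f}\hat q\le q_s^2+2ar_s+2W\delta q_s .$$
By (9), $q_s^2+2ar_s<\Gamma^2$. Hence $q(t_f)<\Gamma$ for small $\delta$, and contact occurs too slowly. Both cases contradict the guarantee. ∎

**Corollary 1.** *For the system (1) and any sensor (2), suppose $\gamma_1>0$, $\gamma_2>\bar\nu+2X$, and (7) holds. Then docking is feasible if $c>0$ and infeasible if $c<0$.*

*Proof.* Combine Theorems 2 and 3. ∎

Under these assumptions, the game over all measurement histories and all controllers reduces to the planar problem (4). A design that uses only separate bounds on the range and velocity errors replaces $D$ by its bounding rectangle, for which (4) equals $\gamma_2-\Gamma-\bar\nu$. We next show that the true margin can be considerably larger.

### 4) Range-Only Sensing

Let $X=0$, and let the sensor report $h(t-\theta)$ with error at most $N$. Then $y(t)=d(t-\theta)+n(t)$ with $|n(t)|\le N$. Assume $N,\theta\ge0$ are not both zero, and define
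$$\tau=\sqrt{2N/W},\qquad T_*=\theta+\sqrt2\,\tau,\qquad R=W(T_*^2-\tau^2).$$
Let $\rho_1=W(\theta^2-\tau^2)$ and $\rho_2=2W\theta^2-R$, so that $\rho_2\le\rho_1$. For $0\le\rho\le R$, define
$$\psi(\rho)=\begin{cases}2\sqrt{W(\rho+2N)},&\rho\ge\rho_1,\\ W\theta+(\rho+2N)/\theta,&\rho_2<\rho<\rho_1,\\ 2\sqrt{2W(\rho+R)}-2WT_*,&\rho\le\rho_2 .\end{cases}\tag{10}$$
The next lemma uses the classical parabolic extremals of Landau's inequality [15]; see also [13].

**Lemma 3.** *For this sensor, $\bar\nu=2WT_*=4\sqrt{NW}+2W\theta$. Every $(\rho,\nu)\in D$ satisfies $\rho\le R$ and $\nu\le\psi(\rho^+)$. Moreover, $(\rho,\psi(\rho))\in D$ for $0\le\rho\le R$.*

*Proof.* Put $f=2d$ and shift the final time to $0$. Then $D$ consists of the pairs $(f(0),\dot f(0))$, where $f$ vanishes in the distant past, $|\ddot f|\le2W$, and $|f|\le2N=W\tau^2$ up to time $-\theta$. By Taylor's formula,
$$\Big|\dot f(t)-\frac{f(t)-f(t-\sigma)}{\sigma}\Big|\le W\sigma,\qquad\sigma>0.\tag{11}$$
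Taking $t=-\theta$ and $\sigma=\sqrt2\,\tau$ gives $|\dot f(-\theta)|\le2\sqrt2\,W\tau$, which also holds trivially if $N=0$. Integrating forward gives $|\dot f(0)|\le2WT_*$ and
$$|f(-\sigma)|\le W\big((T_*-\sigma)^2-\tau^2\big),\qquad0\le\sigma\le\theta .$$
In particular, $\rho\le R$. Now apply (11) at $t=0$, using this bound when $\sigma\le\theta$ and $|f(-\sigma)|\le2N$ when $\sigma\ge\theta$. On the three branches of (10), respectively, choose
$$\sigma=\sqrt{\tau^2+\rho/W},\qquad \sigma=\theta,\qquad \sigma=\sqrt{(\rho+R)/(2W)}.$$
This gives $\nu\le\psi(\rho)$ for $\rho\ge0$. For $\rho<0$, the value of $\sigma$ chosen for $\rho=0$ gives $\nu\le\psi(0)$.

For attainment, $f$ can first be brought to rest at either of $\pm2N$ without leaving $[-2N,2N]$. On the first branch, rest at $-2N$ and apply $\ddot f=2W$ on $[-\sigma,0]$. This is admissible because $\sigma\le T_*$, and $\sigma=T_*$ attains $\nu=2WT_*$. On the third branch, rest at $2N$, apply $\ddot f=-2W$ on $[-T_*,-\sigma]$, and apply $\ddot f=2W$ on $[-\sigma,0]$. With $\sigma=\theta$, these two constructions give the endpoints of the middle branch. Convexity of $D$ gives the rest of it. ∎

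Define
$$\gamma_L=2W(\tau+\theta),\qquad \gamma_D=\max_{0\le\rho\le\min\{R,\ \gamma_1^2/(2a)\}}\Big[\psi(\rho)+\sqrt{\gamma_1^2-2a\rho}\Big].\tag{12}$$
By Lemma 3, $c=\gamma_2-\gamma_D$.

**Theorem 4.** *For the range sensor, with $X=0$, $U\ge5W$ and any $\gamma_1\ge0$, let $\gamma^*=\max\{\gamma_L,\gamma_D\}$. If $\gamma_2<\gamma^*$, then $[\gamma_1,\gamma_2]$ is infeasible. If $\gamma_2>\gamma^*$, then (6), with $\epsilon$ sufficiently small, guarantees $[\gamma_1,\gamma_2]$ from every initial state in $\mathcal S$.*

*Proof.* *Step 1: infeasibility.* Suppose $\gamma_2<\gamma_L$ and that a controller guarantees the interval. In the scenario $w_u\equiv-W$, $n\equiv N$, let $s$ be the first time the range equals $W(\tau+\theta)^2$. For large $r(0)$, this time exists, $s\ge\tau+\theta$, and $v(s)\ge0$. Put
$$f(t)=W\big((t-s+\tau+\theta)^+\big)^2 .$$
On $[0,s]$, consider instead $w_u=-W+\ddot f$ and $n(t)=N-f(t-\theta)$. This is admissible, since $0\le f(t-\theta)\le2N$ there. It gives the same measurements, and hence the same input. Its position $h+f$ first reaches $0$ at time $s$, with speed $v(s)+\gamma_L>\gamma_2$. This is a contradiction.

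If $\gamma_1=0$, then (11) with $\sigma=\tau+\theta$ gives $\gamma_D=\psi(0)\le\gamma_L$, so no case remains. If $\gamma_1>0$ and $\gamma_2<\gamma_D$, then $c<0$ and Theorem 3 applies.

*Step 2: safety.* Let $\gamma_2>\gamma^*$ and choose $2\epsilon<\gamma_2-\gamma_L$. If $\gamma_1>0$, take $\epsilon$ small enough for Theorem 1 as well. If $\gamma_1=0$, note that the proof that the fast alarm preserves $q\le\beta(r)$ used neither $c$ nor $\gamma_1$, and that $v\ge0$ at any first contact. In both cases, any contact is within tolerance.

It remains to prove that contact occurs. If $N=0$, then $\bar\nu=\gamma_L$ and the argument of Theorem 2 applies. If $N>0$, then $\gamma_2$ may be below $\bar\nu$, so that argument no longer keeps the speed positive. We show instead that the chaser advances on average.

*Step 3: an upper bound on all consistent velocities.* Fix a scenario. For $t\ge0$, set
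$$\eta(t)=d(t)-Wt^2/2,\qquad z(t)=y(t+\theta)-Wt^2/2 .$$
Then $-2W\le\ddot\eta\le0$ and $|z-\eta|\le N$. Let $\hat z$ be the least concave majorant of $z$ on $[0,\infty)$. It depends on future data, but is used only in the analysis. Since $z\le\hat z\le\eta+N$, the function $\zeta=\hat z-\eta$ satisfies $|\zeta|\le N$. For $s\ge2\tau$, define the locally Lipschitz function
$$b(s)=\frac{\hat z(s)-\hat z(s-\tau)+2N}{\tau}.$$
It has three properties.

(i) *If $\xi$ is concave and $C^1$, and $|\xi-z|\le N$ on $[0,s]$, then $\dot\xi(s)\le b(s)$.*

Suppose $m=\dot\xi(s)>b(s)$, and let $\ell(t)=\hat z(s)+2N+m(t-s)$. For $t\le s$, we have $z(t)\le\xi(s)+m(t-s)+N\le\ell(t)$. For $t\ge s$, concavity of $\hat z$ gives $z(t)\le\hat z(s)+b(s)(t-s)\le\ell(t)$. Thus $\hat z\le\ell$ everywhere. Evaluating at $s-\tau$ gives $m\le b(s)$, a contradiction.

(ii) *$\dot b\ge-6W$.*

The function $\zeta(t)-Wt^2$ is concave. At any $t\ge\tau$ where $\zeta$ is differentiable, it follows that $\zeta(t\pm\tau)\le\zeta(t)\pm\tau\dot\zeta(t)+W\tau^2$. Hence $|\dot\zeta(t)|\le(2N+W\tau^2)/\tau=2W\tau$. Therefore
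$$\tau\dot b(s)=\dot\eta(s)-\dot\eta(s-\tau)+\dot\zeta(s)-\dot\zeta(s-\tau)\ge-6W\tau .$$

(iii) *For $\theta+2\tau\le t'\le t''$,*
$$\int_{t'}^{t''}\big[b(t-\theta)-\dot\eta(t)\big]\,dt\le\gamma_L(t''-t')+2N .$$

Write $\hat z=\eta+\zeta$ in the definition of $b(t-\theta)$. The difference quotient of $\eta$ is at most $\dot\eta(t)+2W\theta+W\tau$, and $2N/\tau=W\tau$. The difference quotient of $\zeta$ integrates to a difference of two averages of $\zeta$, which is at most $2N$.

*Step 4: proximity.* For $t\ge\theta+2\tau$, let
$$Q(t)=\dot p(t)+Wt+b(t-\theta).$$
Consider any scenario consistent with $y$ on $[0,t]$, with disturbance motion $\tilde d$. The function $\xi(s)=\tilde d(s)-Ws^2/2$ is concave and within $N$ of $z$ on $[0,t-\theta]$. By (i), $\dot\xi(t)\le\dot\xi(t-\theta)\le b(t-\theta)$. Thus every consistent velocity is at most $Q(t)$.

Suppose contact never occurs. Then (6) brakes at some $t_k\ge\theta+2\tau$. At the start of this and every later braking step, $Q\ge\gamma_2-\epsilon$. By (ii), $\dot Q\ge u-5W$. Since $U\ge5W$, the function $Q$ loses at most $\epsilon$ during a braking step and is nondecreasing during an accelerating step. Hence $Q\ge\gamma_2-2\epsilon$ from $t_k$ onward. The true velocity is $v=Q-[b(t-\theta)-\dot\eta(t)]$, so (iii) gives
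$$h(t)-h(t_k)\ge(\gamma_2-2\epsilon-\gamma_L)(t-t_k)-2N .$$
The right side tends to infinity, a contradiction. ∎

**Corollary 2.** *Under the assumptions of Theorem 4, the landing threshold is*
$$\gamma^*=2\sqrt{2NW}+2W\theta\qquad(\gamma_1=0).$$
*If $\theta\le\tau$ and $0<\gamma_1\le a\tau$, the docking threshold is*
$$\gamma^*=2\sqrt{2NW}+\max\{\gamma_1,\ 2W\theta\}.\tag{13}$$

*Proof.* The landing case follows from $\gamma_D\le\gamma_L$, shown in Step 1. If $\theta\le\tau$, then only the first branch of (10) is needed, and $\psi(\rho)\le2W\tau+\rho/\tau$ with equality at $0$. Also $\sqrt{\gamma_1^2-2a\rho}\le\gamma_1-a\rho/\gamma_1$. Since $a/\gamma_1\ge1/\tau$, the maximum in (12) is at $\rho=0$. Thus $\gamma_D=\gamma_1+2W\tau$, and $2W\tau=2\sqrt{2NW}$. ∎

In the regime of (13), any latency up to $\min\{\tau,\gamma_1/(2W)\}$ leaves the threshold unchanged. The limiting interval width is then $2\sqrt{2NW}$, whereas the velocity ambiguity is $4\sqrt{NW}+2W\theta$. Their ratio is $\sqrt2$ at $\theta=0$. It is $1+\sqrt2$ when $\theta=\tau$ and $2W\tau\le\gamma_1\le a\tau$.

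**Remark 1.** The source of this gain is visible in the identity
$$v(t)=\frac{h(t)-h(t-\tau)}{\tau}+\frac1\tau\int_0^\tau(\tau-s)\,(u+w_u)(t-s)\,ds .$$
An estimator must measure both values of $h$. The tolerance applies only when $h(t)=0$, so contact supplies the newer value without noise or delay. The remaining error is at most $N/\tau+W\tau/2=\sqrt{2NW}$. Theorem 4 shows that bounded thrust can exploit this even though the contact time is unknown. The constant $2\sqrt2$ also appears, through a pair of signals similar to that in Step 1, as the optimal error constant of *exact* differentiators [13, Prop. 3.3 and Thm. 5.1].

## IV. Example

We evaluate the formulas on the low Earth orbit data of [1]; no simulation is involved. The data are $U=0.082$ m/s², $W=0.002$ m/s², $X=0.001$ m/s, and $[\gamma_1,\gamma_2]=[0.07,0.12]$ m/s. We keep only the closing axis and omit the orbital coupling. The left side of (7) is about $0.18$, so Theorem 3 applies to every sensor of the form (2).

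Now replace the unmatched disturbance by an explicit range sensor, so that $X=0$. For every $\theta\le12.5$ s, the critical noise level is $N=0.15625$ m, at which $\tau=12.5$ s. Above this level, (13) gives $\gamma^*>0.12$ m/s. Below it, $\gamma_L<0.1$ m/s, and (11) with $\sigma=12.5$ s gives $\gamma_D<0.12$ m/s. A design based on separate range and velocity error bounds needs $\bar\nu<0.05$ m/s, even with an optimal estimator. The resulting noise limits are as follows.

| Latency $\theta$ | Separate error bounds | Exact limit |
|---|---|---|
| 0 s | 7.8 cm | 15.6 cm |
| 5 s | 2.8 cm | 15.6 cm |
| 10 s | 0.31 cm | 15.6 cm |
| 12.5 s | 0 | 15.6 cm |

The controller (6) docks for every noise bound below the last column. No controller guarantees docking from far away for a noise bound above it.

## V. Conclusion

For single-axis docking with a linear time-invariant sensor, we have shown that the sign of one margin decides feasibility, provided (7) holds and $\gamma_2>\bar\nu+2X$. For noisy, delayed range measurements with $X=0$ and $U\ge5W$, we have found the threshold for both docking and landing without the restriction on $\gamma_2$. These thresholds are approached by a barrier controller that disregards consistent states lying beyond the target. The boundary cases $c=0$ and $\gamma_2=\gamma^*$ are not decided here. Also open are the sharp limits for weaker thrust, for general sensors with $\gamma_2\le\bar\nu+2X$, and for coupled lateral and attitude tolerances.
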